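\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\esssup}{\operatornamewithlimits{ess\,sup}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\vps}{\varepsilon}

\begin{document}
\title{On a direct derivation of the backward stochastic PDE for the value function in complete markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mania and Tevzadze on the regularity of the dynamic value function of optimal investment and on its backward stochastic PDE. The market is continuous and complete, the utility $U$ is defined on the real line, and the dual value function is finite. We write the value function as an integral of call and put payoffs and apply the one-dimensional It\^o formula. The proof covers their first sufficient condition (bounds on risk aversion and prudence) with fewer requirements. It covers the second (four derivatives of $U$ and a bounded martingale density) provided that $U''<0$ and the density is also bounded away from zero. Examples show that the assertion is false if either proviso is omitted.
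\end{abstract}

\section{Introduction}

Let $(\Omega,F_T,P)$ be a probability space with a filtration $(F_t,\,t\in[0,T])$ which satisfies the usual conditions and has only continuous local martingales. The discounted asset price is
$$
S_t=M_t+\int_0^t\lambda_s\,d\la M\ra_s,\qquad \int_0^T\lambda_s^2\,d\la M\ra_s<\infty,
$$
with a local martingale $M$ and a predictable $\lambda$. The market is complete: $S$ has exactly one equivalent local martingale measure $Q$, whose density process is $Z=\mathcal E(-\lambda\cdot M)$. Thus $F_0$ is trivial and every $Q$-local martingale is a constant plus a stochastic integral with respect to $S$ (see \cite[Ch.~V, \S4]{RY}).

The utility $U:R\to R$ is increasing, strictly concave and of class $C^1$, with $U'(-\infty)=\infty$ and $U'(\infty)=0$. Put
$$
\wt U(y)=\sup_x\,(U(x)-xy),\qquad \xi(y)=(U')^{-1}(yZ_T),\qquad y>0.
$$
Then
\begin{equation}\label{conj}
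\frac{\partial}{\partial y}\wt U(yZ_T)=-Z_T\xi(y),\qquad U(\xi(y))=\wt U(yZ_T)+yZ_T\xi(y).
\end{equation}
As in \cite{MT16}, the following assumption is always in force.

\medskip
{\bf Assumption 1.} $E\wt U(yZ_T)<\infty$ for all $y>0$.
\medskip

Since $\wt U\ge U(0)$, these random variables are integrable. The dynamic value function is
\begin{equation}\label{val}
V(t,x)=\esssup_\pi E\Big[U\Big(x+\int_t^T\pi_u\,dS_u\Big)\Big|F_t\Big],
\end{equation}
where $\pi$ is admissible, that is, $\int_t^\cdot\pi\,dS$ is bounded below by a constant. Primes denote derivatives in the space variable. The properties to be proved, for a suitable modification of $V$, are those listed in \cite{MT16}:
\begin{itemize}
\item[a)] $V(t,\cdot)$ is of class $C^2$;
\item[b)] for each $x$ there are predictable $a(\cdot,x)$, $\varphi(\cdot,x)$ and a local martingale $L(\cdot,x)$ orthogonal to $M$ such that
$$
V(t,x)=V(0,x)-\int_0^ta(s,x)\,d\la M\ra_s+\int_0^t\varphi(s,x)\,dM_s+L(t,x);
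$$
\item[c)] for each $x$ the same equality holds with $V,a,\varphi,L$ replaced by their derivatives $V',a',\varphi',L'$;
\item[d)] for each $(t,x)$ there is a wealth process $X_s(t,x)=x+\int_t^s\pi_u(t,x)\,dS_u$ with $V(t,x)=E[U(X_T(t,x))|F_t]$;
\item[e)] $X_s(t,x)$ is a.s. continuous in $(t,x)$, $t\le s$.
\end{itemize}
The optimal wealth need not be bounded below. Following \cite{MT16}, in d) we require it to be a generalized $Q$-supermartingale. Here ``generalized'' means that integrability is required only conditionally on $F_t$.

The backward stochastic partial differential equation (BSPDE) in question is
\begin{align}
V(t,x)=V(0,x)&+\frac12\int_0^t\frac{(\varphi'(s,x)+\lambda_sV'(s,x))^2}{V''(s,x)}\,d\la M\ra_s\notag\\
&+\int_0^t\varphi(s,x)\,dM_s+L(t,x),\qquad V(T,x)=U(x).\label{bspde}
\end{align}
Let $R_1=-U''/U'$ and $R_2=-U'''/U''$. Theorem 3 of Mania and Tevzadze \cite{MT16} (see also \cite{MT15}) asserts a)--e) and (\ref{bspde}) under either of the following conditions:
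\begin{itemize}
\item[r1)] $U$ has three derivatives, $R_1$ lies between two positive constants, and $R_2$ is bounded and Lipschitz;
\item[r2)] $U$ has four derivatives and $Z_T$ is bounded.
\end{itemize}
Condition r2) needs a correction. The proof of Lemma 3 in \cite{MT16} takes $\wt U$ to be as smooth as $U$, with derivatives bounded along $yZ_T$. This tacitly treats $U''$ as strictly negative and $Z_T$ as confined to a compact subset of $(0,\infty)$. We therefore read r2) as
\begin{itemize}
\item[r2$'$)] $U$ has four derivatives, $U''<0$, and both $Z_T$ and $1/Z_T$ are bounded.
\end{itemize}
If either addition is dropped, the theorem is false, as the Example in Section 4 shows. We prove the theorem under one condition which is weaker than both r1) and r2$'$):
\begin{itemize}
\item[r)] $U\in C^3$, $U''<0$, and $E^Q\max_{y\in K}(|\xi'(y)|+|\xi''(y)|)<\infty$ for every compact $K\subset(0,\infty)$.
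\end{itemize}
The asymptotic elasticity assumption of \cite{MT16} is not needed.

The proof in \cite{MT16} goes through the inverse flow of the optimal wealth. This flow is identified with the maximal solution of an SDE, whose random coefficients must be shown to be locally Lipschitz. The It\^o--Ventzel formula is applied three times, and (\ref{bspde}) is then obtained from a general theorem of \cite{MT10}.

Our proof uses none of these steps. Let $G_t(y)=E^Q[\xi(y)|F_t]$. In Section 2 we check that $G$ is smooth in $y$ and express $V$ through $G$, which gives a), d) and e). Up to a $Q$-martingale, $-V(t,x)/Z_t$ turns out to equal
\begin{equation}\label{strip}
\int_0^1(x-G_t(y))^+\,dy+\int_1^\infty(G_t(y)-x)^+\,dy.
\end{equation}
No process is substituted into a random field here: each integrand is a fixed function of one martingale. In Section 3 we average (\ref{strip}) in $x$ and apply the ordinary It\^o formula. In Section 4 this single computation gives b), c) and (\ref{bspde}) together.

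Besides It\^o's formula and Doob's inequality, we use two standard facts on integrals with respect to the continuous $Q$-local martingale $S$, for which $\la S\ra=\la M\ra$. First, if $\int_0^T(h^n_s)^2d\la M\ra_s\to0$ in probability, then $\int h^n dS\to0$ uniformly in probability. Second, if $h_s(y)$ is jointly predictable and Borel, $K$ is a compact interval and $\int_0^T\!\int_Kh_s(y)^2dy\,d\la M\ra_s<\infty$ a.s., then the integrals of $h$ in $dy$ over $K$ and in $dS$ commute (the stochastic Fubini theorem, \cite[Theorem IV.65]{Pr}).

Several ingredients are borrowed. The claims $\xi(y)$ come from the martingale method of \cite{KLS,CH}, and the duality theory on the real line is due to \cite{Sch}. The closest approach known to us is that of Englezos and Karatzas \cite{EK}. They invert a field like $G$ in a Brownian consumption problem and reach a stochastic Bellman equation by the It\^o--Ventzel formula; see also \cite{EM}. Smooth versions of conditional expectations and of their conjugates are studied in \cite{BK}. Sobolev embedding, and mollification combined with the stochastic Fubini theorem, are used by Krylov \cite{Kr} in his treatment of the It\^o--Ventzel formula itself. Writing an inverse function as an integral of indicators is the layer-cake device, familiar from kinetic formulations \cite{LPT}. What we add is the use of (\ref{strip}) to avoid composing random fields.

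\section{Representation of the value function through prices of optimal claims}

For a compact interval $K$ let $\|p\|_{k,K}=\max_{j\le k}\max_K|p^{(j)}|$.

\medskip
{\bf Lemma 1.} Let r) hold. There are a version of $G$ and a predictable field $g_t(y)$, of class $C^1$ in $y$, such that:

i) for every $y>0$ and every compact interval $K\subset(0,\infty)$, a.s.
\begin{equation}\label{rep}
G_t(y)=G_0(y)+\int_0^tg_s(y)\,dS_s,\qquad \int_0^T\|g_s\|^2_{1,K}\,d\la M\ra_s<\infty;
\end{equation}

ii) almost surely $G,G',G''$ are continuous in $(t,y)$, $G'<0$, and each $G_t$ maps $(0,\infty)$ onto $R$.

\medskip
{\it Proof.} By (\ref{conj}) and convexity, $-Z_T\xi(y)$ lies between two difference quotients of $\wt U(yZ_T)$, so $\xi(y)\in L^1(Q)$. With r) this gives $\xi\in L^1(Q;C^2(K))$. As $C^2(K)$ is separable, the simple elements $\zeta=\sum_i1_{\Lambda_i}p_i$ are dense in this space; here $(\Lambda_i)$ is a finite measurable partition of $\Omega$ and $p_i\in C^2(K)$. For such $\zeta$ write $dQ(\Lambda_i|F_t)=h^i_t\,dS_t$ and put
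$$
G^\zeta_t=\sum_iQ(\Lambda_i|F_t)\,p_i,\qquad g^\zeta_t=\sum_ih^i_t\,p_i.
$$
These fields satisfy (\ref{rep}) on $K$ and, up to null sets, are linear in $\zeta$.

Suppose that $E^Q\|\zeta\|_{2,K}\le\delta^2<1$. Let $\tau$ be the first time at which the martingale $E^Q[\|\zeta\|_{2,K}|F_t]$ reaches $\delta$, or $T$ if it never does. This martingale dominates $\|G^\zeta_t\|_{2,K}$, and it reaches $\delta$ with probability at most $\delta$. The elementary inequality $\|p\|_{1,K}^2\le c\sum_{j\le2}\int_K|p^{(j)}|^2dy$ and the It\^o isometry give
$$
E^Q\int_0^\tau\|g^\zeta_s\|^2_{1,K}\,d\la M\ra_s
\le c\sum_{j\le2}\int_KE^Q\big|\partial_y^jG^\zeta_\tau(y)\big|^2dy\le c_1\delta^2,
$$
where $c,c_1$ depend only on $K$. So, outside an event of $Q$-probability at most $(1+c_1)\delta$,
\begin{equation}\label{est}
\sup_t\|G^\zeta_t\|_{2,K}\le\delta,\qquad\int_0^T\|g^\zeta_s\|^2_{1,K}\,d\la M\ra_s\le\delta.
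\end{equation}

Choose simple $\xi_n\to\xi$ with $E^Q\|\xi_{n+1}-\xi_n\|_{2,K}\le4^{-n}$, and apply (\ref{est}) to the differences with $\delta=2^{-n}$. By the Borel--Cantelli lemma, almost surely $G^{\xi_n}$ converges in $C^2(K)$ uniformly in $t$, and $g^{\xi_n}$ converges in $C^1(K)$ both $d\la M\ra$-a.e. and in $L^2(d\la M\ra)$. The limits satisfy (\ref{rep}), and $G_t^{(j)}(y)=E^Q[\xi^{(j)}(y)|F_t]$ for $j\le2$. Comparison at rational $y$ shows that the limits for the intervals $K_n=[1/n,n]$ are consistent up to null sets, on which we put $g=0$. This proves i) and the continuity in ii).

On $K$ we have $G'_t\le E^Q[\max_K\xi'|F_t]$. This martingale has a strictly negative terminal value, so it is strictly negative on all of $[0,T]$. Finally, for every $k$,
$$
G_t(y)\ge k-E^Q[(k-\xi(y))^+|F_t],
$$
and $(k-\xi(y))^+\downarrow0$ in $L^1(Q)$ as $y\downarrow0$. By Doob's inequality and monotonicity in $y$, $\inf_tG_t(y)\to\infty$ a.s. Symmetrically, $\sup_tG_t(y)\to-\infty$ as $y\to\infty$. \qed

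\medskip
Let $Y_t:R\to(0,\infty)$ be the inverse function of $G_t$. It is adapted, and by Lemma 1 the fields $Y$, $Y'=1/G'(Y)<0$ and $Y''$ are continuous in $(t,x)$. Introduce also the $Q$-martingale $m_t=E[\wt U(Z_T)|F_t]/Z_t$ and the field
$$
C_t(x)=\int_1^{Y_t(x)}(G_t(y)-x)\,dy.
$$

{\bf Proposition 1.} Let r) hold. Then
\begin{equation}\label{V}
V(t,x)=Z_t\big(m_t+x-C_t(x)\big),\qquad V'(t,x)=Z_tY_t(x),
\end{equation}
and conditions a), d), e) hold with $X_s(t,x)=G_s(Y_t(x))$.

\medskip
{\it Proof.} Put $H_t(y)=Z_t\big(m_t-\int_1^yG_t(u)\,du\big)$. By (\ref{conj}) and the Bayes rule,
\begin{equation}\label{H}
E[\wt U(yZ_T)|F_t]=H_t(y),\qquad E[U(\xi(y))|F_t]=H_t(y)+yZ_tG_t(y).
\end{equation}
Fix $(t,x)$ and let $\eta=Y_t(x)$. An admissible wealth process $X$ with $X_t=x$ is a $Q$-supermartingale, and $U(X_T)\le\wt U(yZ_T)+yZ_TX_T$. Hence for every $y>0$
\begin{equation}\label{up}
V(t,x)\le H_t(y)+yZ_tx.
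\end{equation}

For a lower bound let $N^k_s=E^Q[\xi(y)\vee(-k)|F_s]$ and $B_k=\{N^k_t\le x\}$. The process $1_{B_k}(N^k_s-N^k_t)$, $s\ge t$, is a stochastic integral bounded below by $-k-|x|$. On $B_k$ the corresponding terminal wealth is at least $\xi(y)$. Since $N^k_t\downarrow G_t(y)$, the sets $B_k$ cover $\{G_t(y)<x\}=\{y>\eta\}$. Therefore
\begin{equation}\label{low}
V(t,x)\ge H_t(y)+yZ_tG_t(y)\quad\text{a.s. on }\{y>\eta\}.
\end{equation}
Letting $y\downarrow\eta$ through the rationals in (\ref{up}) and (\ref{low}), we get $V(t,x)=H_t(\eta)+\eta Z_tx$. This is the first equality in (\ref{V}), and we use it to fix the modification of $V$. As $C'_t=1-Y_t$, the second equality and a) follow.

Both $\xi(y)$ and $U(\xi(y))$ are continuous and monotone in $y$. So on each $F_t$-measurable set $\{\eta\in K_n\}$ we may approximate $\eta$ by simple variables and use dominated convergence to obtain
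$$
E^Q[\xi(\eta)|F_s]=G_s(\eta)\quad(s\ge t),\qquad
E[U(\xi(\eta))|F_t]=H_t(\eta)+\eta Z_tx=V(t,x).
$$
Thus $G_s(\eta)$, $s\ge t$, is a generalized, and hence local, $Q$-martingale which runs from $x$ to $\xi(\eta)$. By completeness it is a wealth process, and d) is proved. Condition e) follows from the joint continuity of $G$ and $Y$. \qed

\section{Decomposition of the integral of calls and puts}

Define the predictable fields
$$
\gamma_t(x)=\int_1^{Y_t(x)}g_t(y)\,dy,\qquad
\beta_t(x)=-\frac12\,g_t(Y_t(x))^2\,Y'_t(x).
$$
Both are of class $C^1$ in $x$. For a compact interval $D\subset R$, almost every path of $Y$, $1/Y$, $Y'$, $Y''$ is bounded on $[0,T]\times D$. Hence (\ref{rep}) yields
\begin{equation}\label{dom}
\int_0^T\big(\|\gamma_s\|_{1,D}^2+\|\beta_s\|_{1,D}\big)\,d\la M\ra_s<\infty\quad\text{a.s.}
\end{equation}

{\bf Proposition 2.} Let r) hold. For every $x\in R$ and $j=0,1$,
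\begin{equation}\label{C}
C^{(j)}_t(x)=C^{(j)}_0(x)+\int_0^t\gamma^{(j)}_s(x)\,dS_s+\int_0^t\beta^{(j)}_s(x)\,d\la M\ra_s.
\end{equation}

{\it Proof.} Let $\chi(x,y,z)=1_{\{x<z\}}-1_{\{y<1\}}$. The inequalities $x<G_t(y)$ and $y<Y_t(x)$ are equivalent, so for every continuous $p$
\begin{equation}\label{layer}
\int_0^\infty\chi(x,y,G_t(y))\,p(y)\,dy=\int_1^{Y_t(x)}p(y)\,dy.
\end{equation}
Taking $p=G_t-x$ shows that $C_t(x)$ is the integral (\ref{strip}).

For $f\in C_c^\infty(R)$ put $\Phi(y,z)=\int f(x)(z-x)\chi(x,y,z)\,dx$. Then
$$
\Phi_z(y,z)=\int f(x)\chi(x,y,z)\,dx,\qquad\Phi_{zz}(y,z)=f(z),
$$
and for fixed $y$ It\^o's formula reads
\begin{equation}\label{ito}
d\Phi(y,G_t(y))=\Phi_z(y,G_t(y))\,g_t(y)\,dS_t+\frac12f(G_t(y))\,g_t(y)^2\,d\la M\ra_t.
\end{equation}
Since $\Phi_z$ and $f$ are bounded, (\ref{rep}) and the stochastic Fubini theorem allow us to integrate (\ref{ito}) over $y\in K_n$. For almost every $\omega$ and all large $n$, the interval $K_n$ contains $Y_t(x)$ for all $t\in[0,T]$ and $x\in\operatorname{supp}f$. Then $\Phi(y,G_t(y))$, $\Phi_z(y,G_t(y))$ and $f(G_t(y))$ vanish for all $t$ and all $y\notin K_n$. So we may let $n\to\infty$ and integrate over $(0,\infty)$.

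Now use (\ref{layer}) with $p=G_t-x$ on the left side of (\ref{ito}) and with $p=g_t$ in the $dS$ term. In the last term substitute $y=Y_t(x)$. The result is
$$
d\Big(\int fC_t\,dx\Big)=\Big(\int f\gamma_t\,dx\Big)dS_t+\Big(\int f\beta_t\,dx\Big)d\la M\ra_t.
$$

Fix $x$ and take $f=\rho_\vps^{(j)}(x-\cdot)$, where $\rho_\vps$ is a smooth probability density supported in $[-\vps,\vps]$. We obtain (\ref{C}) with $C^{(j)},\gamma^{(j)},\beta^{(j)}$ replaced by their convolutions with $\rho_\vps$. These fields are continuous in $x$, so the convolutions converge pointwise as $\vps\to0$. By (\ref{dom}) with $D=[x-1,x+1]$ and dominated convergence, a.s.
$$
\int_0^T\Big(|\rho_\vps*\gamma_s^{(j)}-\gamma_s^{(j)}|^2+|\rho_\vps*\beta_s^{(j)}-\beta_s^{(j)}|\Big)(x)\,d\la M\ra_s\to0.
$$
Hence both integrals converge uniformly in probability, which gives (\ref{C}). \qed

\section{Regularity of the value function and the BSPDE}

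{\bf Theorem 1.} Let the market be complete and let Assumption 1 hold. Under condition r), and in particular under r1) or r2$'$), the value function has properties a)--e) and solves BSPDE (\ref{bspde}) with $L=0$.

\medskip
{\it Proof.} Under r1) we have $U''<0$, and $U'''=-R_2U''$ is continuous. Under r2$'$) also $U''<0$ and $U\in C^3$. Differentiating $U'(\xi(y))=yZ_T$ twice, we find
\begin{equation}\label{der}
\xi'(y)=-\frac1{yR_1(\xi(y))},\qquad \xi''(y)=R_2(\xi(y))\,\xi'(y)^2.
\end{equation}
For $y\in K$ these are bounded by a constant. This is immediate under r1). Under r2$'$) it holds because $\xi(y)$ stays in a fixed compact set. So either condition implies r).

Assume r). Properties a), d), e) were obtained in Proposition 1. Write $dm_t=h_t\,dS_t$, and put $W=V/Z=m+x-C$ and $w=h-\gamma$. By Proposition 2,
$$
dW^{(j)}=w^{(j)}dS-\beta^{(j)}d\la M\ra,\qquad j=0,1.
$$
Since $dZ=-\lambda Z\,dM$ and $dS=dM+\lambda\,d\la M\ra$, the product rule gives
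$$
dV^{(j)}=\big(Zw^{(j)}-\lambda V^{(j)}\big)\,dM-Z\beta^{(j)}\,d\la M\ra,\qquad j=0,1.
$$
These are b) and c), with
$$
\varphi=Zw-\lambda V,\qquad a=Z\beta,\qquad L=0.
$$
Finally, $V''=ZY'<0$ and $\varphi'+\lambda V'=-Z\gamma'=-g(Y)V''$. Therefore
$$
\frac12\,\frac{(\varphi'+\lambda V')^2}{V''}=\frac12\,g(Y)^2ZY'=-a.
$$
Together with $V(T,x)=U(x)$, which is clear from (\ref{val}), this is (\ref{bspde}). \qed

\medskip
{\bf Remark.} By (\ref{der}), the upper bound on $R_1$ in r1) can be omitted, and the Lipschitz continuity of $R_2$ can be replaced by continuity.

\medskip
It remains to justify the passage from r2) to r2$'$). The construction below plays no part in the proof of Theorem 1. For other examples of value functions without a second derivative, with utilities on the half-line, see \cite{KS,MSZ}.

\medskip
{\bf Example.} Property a) can fail at $t=0$ in a complete market with $U\in C^\infty$ and bounded $Z_T$, under all the standing assumptions of \cite{MT16}. This can happen i) with $U''<0$, and also ii) with $1/Z_T$ bounded.

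Let $M$ be a Brownian motion generating the filtration, and let $(\Lambda_n)_{n\ge1}$ be a partition of $\Omega$ with $P(\Lambda_n)=2^{-n}$. Given numbers $\ell_n\ge0$, put $Z_T=ce^{-\ell_n}$ on $\Lambda_n$, with $c$ chosen so that $EZ_T=1$. Define $\lambda$ by $E[Z_T|F_t]=\mathcal E_t(-\lambda\cdot M)$. The resulting market is complete and $Z_T\le c$. Let $q_n=Q(\Lambda_n)$.

Given an increasing homeomorphism $J$ of $R$ with $J^{-1}\in C^\infty$ and $J(u)-u$ bounded, put
$$
U(x)=1-\int_x^\infty e^{-J^{-1}(z)}\,dz.
$$
Then $U$ is smooth and strictly concave, and $e^xU'(x)$ lies between two positive constants. The ratio $xU'(x)/U(x)$ tends to $0$ at $+\infty$ and to $\infty$ at $-\infty$, so $U$ has reasonable asymptotic elasticity. Assumption 1 holds because $\wt U$ is bounded on bounded subsets of $(0,\infty)$.

The function
$$
\Gamma(u)=G_0(e^{-u}/c)=\sum_nq_nJ(u+\ell_n)
$$
is an increasing homeomorphism of $R$. At $t=0$, the proofs of (\ref{up}) and (\ref{low}) do not use r). They give $V(0,x)=\min_y(H_0(y)+xy)$, whence $V'(0,\Gamma(u))=e^{-u}/c$. Suppose that $\Gamma'(-r)=+\infty$ for every rational $r\in(0,1)$. Then $V''(0,\cdot)$ vanishes on a dense subset of an interval on which $V'(0,\cdot)$ is strictly decreasing. This is incompatible with a).

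To arrange this, let $(r_n)$ list each rational number of $(0,1)$ infinitely often.

i) Take $\ell_n=n+r_n$, $J(0)=0$ and $J'=1+\sum_nb_n$. Here $b_n\ge0$ is smooth and supported in $[n-\frac12,n+\frac12]$, with $b_n(n)=1/q_n$ and $\int b_n\le2^{-n}$. Then $U''<0$. By Fatou's lemma the lower derivative of $\Gamma$ at $-r$ is at least $\sum_{n:\,r_n=r}q_nJ'(n)=\infty$.

ii) Take $\ell_n=r_n$ and $J^{-1}(x)=x^3/(1+x^2)$. Then $c/e\le Z_T\le c$, and $J'(0)=+\infty$ gives $\Gamma'(-r)=+\infty$. \qed

\begin{thebibliography}{99}

\bibitem{BK} P. Bank and D. Kramkov, The stochastic field of aggregate utilities and its saddle conjugate, arXiv:1310.7280.

\bibitem{CH} J. C. Cox and C.-F. Huang, Optimal consumption and portfolio policies when asset prices follow a diffusion process, {\it J. Econom. Theory} 49 (1989), 33--83.

\bibitem{EM} N. El Karoui and M. Mrad, An exact connection between two solvable SDEs and a nonlinear utility stochastic PDE, arXiv:1004.5191.

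\bibitem{EK} N. Englezos and I. Karatzas, Utility maximization with habit formation: dynamic programming and stochastic PDEs, {\it SIAM J. Control Optim.} 48 (2009), 481--520.

\bibitem{KLS} I. Karatzas, J. P. Lehoczky and S. E. Shreve, Optimal portfolio and consumption decisions for a ``small investor'' on a finite horizon, {\it SIAM J. Control Optim.} 25 (1987), 1557--1586.

\bibitem{KS} D. Kramkov and M. S\^\i rbu, On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets, {\it Ann. Appl. Probab.} 16 (2006), 1352--1384.

\bibitem{Kr} N. V. Krylov, On the It\^o--Wentzell formula for distribution-valued processes and related topics, {\it Probab. Theory Related Fields} 150 (2011), 295--319.

\bibitem{LPT} P.-L. Lions, B. Perthame and E. Tadmor, A kinetic formulation of multidimensional scalar conservation laws and related equations, {\it J. Amer. Math. Soc.} 7 (1994), 169--191.

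\bibitem{MT10} M. Mania and R. Tevzadze, Backward stochastic PDEs related to the utility maximization problem, arXiv:0806.0240.

\bibitem{MT15} M. Mania and R. Tevzadze, On regularity of dynamic value function related to the utility maximization problem, {\it Proc. A. Razmadze Math. Inst.} 168 (2015), 63--77.

\bibitem{MT16} M. Mania and R. Tevzadze, On regularity of primal and dual dynamic value functions related to investment problem, arXiv:1604.00525 (2016).

\bibitem{MSZ} O. Mostovyi, M. S\^\i rbu and T. Zariphopoulou, On the analyticity of the value function in optimal investment and stochastically dominant markets, arXiv:2002.01084.

\bibitem{Pr} P. Protter, {\it Stochastic Integration and Differential Equations}, 2nd ed., Springer, 2004.

\bibitem{RY} D. Revuz and M. Yor, {\it Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\bibitem{Sch} W. Schachermayer, Optimal investment in incomplete markets when wealth may become negative, {\it Ann. Appl. Probab.} 11 (2001), 694--734.

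\end{thebibliography}
\end{document}
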